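# Debiased and Thresholded Ridge Regression beyond the Gaussian Regime: Cross-fitting, Permutation and Simultaneous Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Politis constructed simultaneous confidence regions for linear combinations of regression parameters from a debiased and thresholded ridge estimator. Their theorem needs more than four error moments, linearly independent combinations, and a polynomially small weight on every observation. We keep their estimator and their maximum statistic, and compute the critical value by permuting cross-fitted residuals. The three restrictions are then unnecessary. Suppose that selection is consistent and that the bias and the omitted signal are negligible. With $s$ selected variables and $k$ combinations, a slightly randomized region has asymptotically exact coverage for every design and every error law with finite variance, provided $s\log^3(2k)=o(n)$. Under mild logarithmic conditions the random smoothing can be omitted. If only $s=o(n)$, an arbitrarily small enlargement of the region is valid for any number of combinations. A lower bound shows that $s=o(n)$ cannot be relaxed. Under the assumptions of Zhang and Politis, the new bootstrap distribution agrees asymptotically with theirs.

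## 1 Introduction

Consider the fixed design model $y=X\beta+\epsilon$, where the dimension $p$ of $\beta$ may exceed the sample size $n$. We want a simultaneous confidence region for $\gamma=M\beta$, with $M$ known. Shao and Deng [4] showed that thresholding lets ridge regression select variables. Zhang and Politis [1] added a bias correction and proved that the largest normalized error of the resulting estimator is distributed approximately as a Gaussian maximum. A Gaussian bootstrap therefore gives asymptotically exact coverage. This theorem has been extended to dependent errors [2] and to other spectral estimators [3]. It has three limitations.

1. No observation may have much influence. In general the normalized weights must be $o(n^{-1/3}\log^{-3/2}n)$. A slower polynomial rate is allowed only when there are few combinations.

2. The combinations must be linearly independent on the selected variables. This excludes, for example, all pairwise comparisons of the selected coefficients.

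3. The errors must have more than four moments.

Sharper high dimensional central limit theorems [7, 8, 9] address the second point and weaken the first. They cannot remove the first or the third, because with polynomial tails the Gaussian approximation itself eventually fails; see [10]. In Section 6 we give a balanced one-way layout with five error moments in which the region of [1] has coverage tending to zero. The ordinary residual bootstrap needs no condition on the weights, but the classical theory of Bickel and Freedman [11] covers a single contrast when $p/n\to0$ and requires $p^2/n$ to be small for the joint law.

In this paper we extend the coverage theorem of [1] to arbitrary weights, finite variance and nearly $n$ selected variables. We do not try to estimate the unconditional law of the maximum, which can depend on tail events that the sample barely shows. We approximate its law given the unordered errors, with a Gaussian correction for their mean.

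Permuting residuals goes back to Freedman and Lane [12]. The closest earlier work is that of LePage and Podgórski [13], who showed that permuted least squares residuals estimate the law of contrasts given the order statistics of the errors, even for long-tailed errors. The conditioning idea is theirs; see [19] for a general account of bootstraps with random limits. Residual randomization [14, 15] and the finite sample tests of [16, 17, 18] treat a given linear hypothesis. Our contribution concerns the maximum over a growing family of combinations, with no leverage condition. Three difficulties arise there. Least squares spreads a large error over other residuals. Errors at high leverage points cannot be estimated. Finally, permutations leave the mean of the errors unchanged.

We handle the first difficulty by a median of group fits, as in robust regression [20], together with a leverage averaging argument of the kind used in [21]. The other two are handled by Lemmas 2 and 3, which rest on convexity. The small enlargement of the critical value in some statements follows [22].

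Section 2 gives notation and assumptions, and Section 3 the lemmas. Section 4 constructs the residuals and states the approximation theorem. Section 5 contains the algorithm and the main result, Theorem 3. Section 6 discusses sharpness and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminary

Let $X=P\Lambda Q^T$ be a thin singular value decomposition with singular values $\lambda_1\ge\dots\ge\lambda_r>0$. Put $\theta=QQ^T\beta$ and let $M=(m_{ij})$ be $p_1\times p$. For a ridge parameter $\rho_n\ge0$ and a threshold $b_n$, the estimator of [1] is defined by

$$
A=Q\left((\Lambda^2+\rho_nI)^{-1}\Lambda+\rho_n(\Lambda^2+\rho_nI)^{-2}\Lambda\right)P^T,\qquad \tilde\theta=Ay,
$$

$$
\hat{\mathcal N}=\{j:|\tilde\theta_j|>b_n\},\qquad \hat\theta_j=\tilde\theta_j\mathbf 1_{j\in\hat{\mathcal N}},\qquad \hat\gamma=M\hat\theta .
$$

Write $A_j^T$ for the $j$th row of $A$ and $\|\cdot\|$ for the Euclidean norm. For a set $\mathcal N\subset\{1,\dots,p\}$, define

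$$
w_i=\sum_{j\in\mathcal N}m_{ij}A_j,\qquad \tau_i=\sqrt{\|w_i\|^2+1/n},\qquad t_i=\frac{w_i}{\tau_i},\qquad \nu(x)=\max_{i\le p_1}|t_i^Tx| .
$$

The function $\nu$ is a 1-Lipschitz seminorm on $\mathbb R^n$. We also put

$$
s=|\mathcal N|,\quad \mathcal M=\{i:w_i\ne0\},\quad k=|\mathcal M|,\quad L=1+\log k,\quad a=\max\Big(n^{-1/2},\ \max_{i,l}|t_{il}|\Big).
$$

Let $d\le\min(k,s)$ be the dimension of the span of the $t_i$. A hat on these quantities means that $\mathcal N$ is replaced by $\hat{\mathcal N}$. The statistic of [1] and its Gaussian approximation are

$$
T_n=\max_{i\le p_1}\frac{|\hat\gamma_i-\gamma_i|}{\hat\tau_i},\qquad H(x)=\mathrm{Prob}(\nu(\sigma G)\le x),\quad G\sim N(0,I_n),
$$

where $\sigma^2$ is the error variance.

Let $\mu$ be the component of $X\beta$ orthogonal to the columns of $X$ indexed by $\mathcal N$. It is zero if $\theta$ is supported on $\mathcal N$. Our algorithm splits the sample into $J\ge2$ groups, where $J$ may depend on the selected set. Its error is measured by

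$$
\mathcal K_1=\max_{i\le p_1}\frac{|w_i^TX\beta-\gamma_i|}{\tau_i},\quad
\mathcal K_2=\|\mu\|\min\left(a\sqrt L,\sqrt{d/n}\right),\quad
e_n=\mathcal K_1+\mathcal K_2+\Big(\frac{sJL^2}{n}\Big)^{1/4}. \tag{1}
$$

Here $\mathcal K_1$ is the normalized bias and $\mathcal K_2$ accounts for the omitted signal.

We write $v=n^{-1/2}(1,\dots,1)^T$ and $x^c=x-(v^Tx)v$. The vector $x_D$ equals $x$ on the index set $D$ and zero elsewhere. With or without subscripts, $\pi$, $\xi$ and $U$ denote a uniform random permutation matrix, a standard normal variable and a uniform variable on $[0,1]$. They are independent of one another and of everything else. Constants $c,C>0$ do not depend on $n$, while $X$, $\beta$ and $M$ may.

**Assumptions**

1) The errors are i.i.d. with a law $F$ that does not depend on $n$, with mean zero and variance $0<\sigma^2<\infty$.

2) There is a nonrandom set $\mathcal N$, with $k\ge1$, such that $\mathrm{Prob}(\hat{\mathcal N}=\mathcal N)\to1$.

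3) $J\ge13+4\log d$ and $e_n\to0$.

The next assumption is used only to dispense with random smoothing.

4) $\min_{i\in\mathcal M}\|t_i\|\ge c$, $\ a^2\log^5(nk)\to0$ and $e_n\sqrt L\to0$.

The default choice is $J=13+\lceil4\log d\rceil$. With it, the last term of $e_n$ meets assumption 3) if $sL^3=o(n)$, and meets assumption 4) if $sL^5=o(n)$.

**Remark 1.** Call the assumptions of [1] ZP1 to ZP7. Under ZP1 to ZP6, assumption 2) holds with $\mathcal N=\{j:|\theta_j|>b_n\}$ by Theorem 1 of [1]. Moreover, for a constant $\alpha_\sigma>0$,

$$
s=O(n^{1-2\alpha_\sigma}),\quad k\le n^C,\quad \|\mu\|^2=O(n^{1-\alpha_\sigma}),\quad \mathcal K_1=o(\log^{-1/2}n),\quad \min_{i\in\mathcal M}\|t_i\|\ge c;
$$

see (16), (83), (88), (89) and (91) there. ZP7 requires the $t_i$, $i\in\mathcal M$, to be linearly independent, together with one of

$$
a=o\big(\min(n^{(\alpha_\sigma-1)/2},n^{-1/3})\log^{-3/2}n\big),
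$$

$$
k=o(n^{\alpha_\sigma}\log^{-3}n)\quad\text{and}\quad a=O(n^{-\alpha_\sigma}\log^{-3/2}n).
$$

Either line gives $\mathcal K_2\sqrt L\to0$ and $a^2\log^5(nk)\to0$. Hence ZP1 to ZP7 imply assumptions 1) to 4) for the default $J$. If $\theta$ is supported on $\mathcal N$, then ZP1 to ZP6 already imply assumptions 1) to 3).

**Remark 2.** Assumption 2) does not require higher moments. For $\mathcal N=\{j:|\theta_j|>b_n\}$, selection is consistent if

$$
\rho_n^2\|\theta\|/\lambda_r^4+\mathbf E\|A\epsilon\|_\infty=o\big(\min_j\big||\theta_j|-b_n\big|\big).
$$

Under assumption 1), symmetrization bounds $\mathbf E\|A\epsilon\|_\infty$ by $C(\log(2p)\sum_l\max_jA_{jl}^2)^{1/2}$. This is $O(\sqrt{\log(2p)/n})$ when the entries of $A$ are $O(1/n)$.

## 3 Some important lemmas

The first lemma collects standard facts about random permutations. Sharper constants are in [23].

**Lemma 1.** For $n\ge2$ and $u,x\in\mathbb R^n$,

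$$
\mathbf E(u^T\pi x^c)^2\le\frac{\|u\|^2\|x\|^2}{n-1},\qquad
\log\mathbf Ee^{u^T\pi x^c}\le9\min\big(\|u\|^2\|x\|_\infty^2,\ \|u\|_\infty^2\|x\|^2\big). \tag{2}
$$

Consequently,

$$
\mathbf E\nu(\pi x^c)\le C\min\left(\sqrt L\|x\|_\infty,\ a\sqrt L\|x\|,\ \sqrt{d/n}\,\|x\|\right). \tag{3}
$$

If a random set $D$ is uniformly distributed given its size and $\mathbf E|D|\le\eta n$, then

$$
\mathbf E\Big|\sum_{l\in D}u_l\Big|\le\eta\Big|\sum_{l=1}^nu_l\Big|+\sqrt{2\eta}\,\|u\|. \tag{4}
$$

*Proof.* The vector $\pi x^c$ has mean zero and covariance $\|x^c\|^2(I-vv^T)/(n-1)$. This gives the first inequality in (2). Taking $x$ to be an indicator vector gives (4).

Suppose $u$ is supported on the first $q\le\lceil n/2\rceil$ coordinates, and reveal the entries of $\pi x^c$ in order. The $l$th martingale increment of $u^T\pi x^c$ is the conditionally centered $l$th entry multiplied by $u_l-(n-l)^{-1}\sum_{l<j\le q}u_j$. Since $n-q\ge q/2$, these coefficients have Euclidean norm at most $3\|u\|$. Hoeffding's lemma bounds the log moment generating function by $\frac92\|u\|^2\|x\|_\infty^2$. For general $u$, split the coordinates into two halves and apply the Cauchy–Schwarz inequality. The identity $u^T\pi x^c=x^T\pi^Tu^c$ completes (2).

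The first two bounds in (3) follow from the sub-Gaussian maximal inequality. For the third, sum the variance bound over an orthonormal basis of the span of the $t_i$. ∎

The second lemma shows that erasing a small random set of errors hardly changes a maximum, even when that maximum is driven by a few very large errors.

**Lemma 2.** Suppose assumption 1) holds. Let $f(x)=\max_{i\le2k}(u_i^Tx+c_i)$ with $\|u_i\|\le1$ and arbitrary $c_i$. Let $D$ be as in (4) and independent of $\epsilon$, with $\eta L\le1$. Then for $x>0$,

$$
\mathrm{Prob}\big(|f(\epsilon-\epsilon_D)-f(\epsilon)|>x\big)\le C\left(\eta L+\sqrt{\eta L}/x\right), \tag{5}
$$

where $C$ depends only on $F$.

A permutation fixes $v^T\epsilon$, so we simulate that coordinate separately. Define the ideal replicates and their conditional law by

$$
T_b^\circ=\nu(\pi_b\epsilon^c+\sigma\xi_bv),\qquad H^\circ(x)=\mathrm{Prob}(T_1^\circ\le x\mid\epsilon).
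$$

If every $t_i$ is orthogonal to $v$, then $H^\circ$ is exactly the law of $\nu(\epsilon)$ given the order statistics of $\epsilon$. In general it is not, and $v^T\epsilon$ need not be close to independent of $\epsilon^c$. The third lemma shows that the rank of $\nu(\epsilon)$ among the replicates is still asymptotically uniform.

**Lemma 3.** Suppose assumption 1) holds and $n^{-1/4}+\sqrt{d/n}=o(\delta_n)$. Fix $1\le j\le B$, and let $E^\circ_{(j)}$ be the $j$th smallest of $T_b^\circ+\delta_nU_b$, $b=1,\dots,B$. Then

$$
\mathrm{Prob}\big(\nu(\epsilon)+\delta_nU_0\le E^\circ_{(j)}\big)\to\frac j{B+1}.
$$

The last lemma quotes three published results. They are needed only for Theorem 3(2) and Corollary 1.

**Lemma 4.** Let $G$ be a centered Gaussian vector in $\mathbb R^m$ with coordinate variances in $[c_1,c_2]\subset(0,\infty)$. The constants below depend only on $c_1$ and $c_2$.

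(i) ([7, Theorem 2.1], in its form for rectangles.) Let $Y_1,\dots,Y_N$, $N\ge3$, be independent centered vectors whose sum has the covariance of $G$. Suppose $z\ge N^{-1/2}$, $\mathbf E\exp(Y_{li}^2/z^2)\le2$ and $\sum_l\mathbf EY_{li}^4\le c_2z^2$ for all $l,i$. Then the probabilities that $\sum_lY_l$ and $G$ lie in any rectangle differ by at most $C(z^2\log^5(mN))^{1/4}$.

(ii) (Nazarov's inequality, [6, Lemma A.1].) For all $u\in\mathbb R^m$, $x\in\mathbb R$ and $\delta>0$, we have $\mathrm{Prob}(|\|G+u\|_\infty-x|\le\delta)\le C\delta\sqrt{\log(2m)}$.

(iii) ([5, Lemma 3.1].) Let $G'$ be centered Gaussian, with covariance entries within $\varrho$ of those of $G$. The Kolmogorov distance between $\|G\|_\infty$ and $\|G'\|_\infty$ is at most $C\varrho^{1/3}\max(1,\log(2m/\varrho))^{2/3}$.

## 4 Consistency of the residuals and the approximation theorem

We describe the residuals for a given set $\mathcal N$. The algorithm applies the construction to $\hat{\mathcal N}$.

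Let $x_{l,\mathcal N}\in\mathbb R^s$ be the selected part of the $l$th row of $X$, and put $h=\sqrt{sJ/n}$. Independently of the data, split $\{1,\dots,n\}$ uniformly at random into groups $G_1,\dots,G_J$ whose sizes $n_g$ differ by at most one. For $l\notin G_g$, let $c_{lg}$ be the vector of least norm among those $c\in\mathbb R^n$ that are supported on $G_g$ and satisfy

$$
\sum_{j\in G_g}c_jx_{j,\mathcal N}=x_{l,\mathcal N}.
$$

Put $V_{lg}=\|c_{lg}\|^2$, with $V_{lg}=\infty$ if there is no solution. Thus $c_{lg}^Ty$ is the least squares prediction of $y_l$ from group $g$, and its variance is $\sigma^2V_{lg}$.

Let $\mathcal G_l=\{g:l\notin G_g,\ V_{lg}\le h\}$ be the groups that predict $y_l$ accurately, and let $R=\{l:|\mathcal G_l|<(J-1)/2\}$. Define

$$
\hat\epsilon_l=\begin{cases}y_l-\operatorname{median}\{c_{lg}^Ty:g\in\mathcal G_l\},&l\notin R,\\0,&l\in R,\end{cases}
\qquad\hat\sigma^2=\frac{\|\hat\epsilon\|^2}n. \tag{6}
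$$

The median of an even number of values is the midpoint of the middle two.

**Theorem 1.** Suppose assumption 1) holds, $s\ge1$, $J\ge2$ and $h\le1$. For a nonrandom $\mathcal N$, write $\hat\epsilon=\epsilon-\epsilon_R+\Delta$. The following hold for every design, with $C$ depending only on $\sigma$.

1. $\mathbf E|R|\le4hn$ and $\mathbf E\|\Delta\|^2\le C(nh+\|\mu\|^2)$.

2. If $J\ge13+4\log d$, then $\Delta=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, where

$$
\|\Delta^{(1)}\|_\infty\le C\sqrt h,\qquad \mathbf E\|\Delta^{(2)}\|^2\le Cnh/d,\qquad \mathbf E\|\Delta^{(3)}\|^2\le32\|\mu\|^2 .
$$

Now compute (6) from $\hat{\mathcal N}$. Let $\mathrm{Prob}^*$ denote probability given $y$ and the groups, and set

$$
T_b^*=\hat\nu(\pi_b\hat\epsilon^c+\hat\sigma\xi_bv),\qquad H^*(x)=\mathrm{Prob}^*(T_1^*\le x). \tag{7}
$$

The next theorem takes the place of the Gaussian approximation in [1].

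**Theorem 2.** Suppose assumptions 1) to 3) hold. Then $\hat\sigma\to_p\sigma$, and

$$
T_n=\nu(\epsilon)+O_p(e_n),\qquad \hat\nu(\pi_b\hat\epsilon^c+\sigma\xi_bv)=T_b^\circ+O_p(e_n). \tag{8}
$$

If $e_n=o(\delta_n)$, then uniformly in $x$,

$$
H^\circ(x-\delta_n)-o_p(1)\le H^*(x)\le H^\circ(x+\delta_n)+o_p(1). \tag{9}
$$

The errors in (8) are absolute, although $T_n$ may grow like a power of $n$.

## 5 Bootstrap inference algorithm for linear combinations of parameters

**Algorithm 1** (Permutation bootstrap with cross-fitted residuals)

**Input:** $X$, $y$, $M$, $\rho_n$, $b_n$, the level $1-\alpha\in(0,1)$, the number of groups $J$, a smoothing width $\delta\ge0$ and the number of replicates $B$.

1. Compute $\hat{\mathcal N}$, $\hat\gamma$, $\hat\tau_i$ and $\hat t_i$ as in Section 2.

2. Compute $\hat\epsilon$ and $\hat\sigma$ by (6), using the variables in $\hat{\mathcal N}$.

3. For $b=1,\dots,B$, draw $\pi_b,\xi_b,U_b$ and compute $E_b^*=T_b^*+\delta U_b$ from (7).

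4. Let $C^*_{1-\alpha}$ be the $1-\alpha$ sample quantile of the $E_b^*$. Draw $U_0$ and report

$$
\Big\{\gamma:\ \max_{i\le p_1}\frac{|\hat\gamma_i-\gamma_i|}{\hat\tau_i}\le C^*_{1-\alpha}-\delta U_0\Big\}.
$$

No model is refitted in step 3. The smoothing breaks ties, since for a general design $T_n$ can have large atoms. As in [1], we state results for the exact conditional quantile

$$
c^*_{1-\alpha}(\delta)=\inf\{x:\mathrm{Prob}^*(E_1^*\le x)\ge1-\alpha\},\qquad c^*_{1-\alpha}=c^*_{1-\alpha}(0).
$$

**Theorem 3.** Suppose assumptions 1) to 3) hold.

1. For every sequence $\delta_n$ with $e_n=o(\delta_n)$,

$$
\mathrm{Prob}\big(T_n\le c^*_{1-\alpha}(\delta_n)-\delta_nU_0\big)\to1-\alpha. \tag{10}
$$

In particular,

$$
\limsup_{n\to\infty}\mathrm{Prob}(T_n\le c^*_{1-\alpha}-\delta_n)\le1-\alpha\le\liminf_{n\to\infty}\mathrm{Prob}(T_n\le c^*_{1-\alpha}+\delta_n). \tag{11}
$$

2. If assumption 4) also holds, then

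$$
\mathrm{Prob}\Big(\max_{i\le p_1}\frac{|\hat\gamma_i-\gamma_i|}{\hat\tau_i}\le c^*_{1-\alpha}\Big)\to1-\alpha. \tag{12}
$$

Statement (12) is the coverage conclusion of Theorems 2 and 3 in [1]. By Remark 1, it holds whenever their assumptions do. It needs two moments, no rank condition and only logarithmically small weights. When $\mu=0$, statement (10) needs no condition on the weights. The proof also covers a fixed $B$: if the $j$th smallest replicate is used, the limiting coverage is $j/(B+1)$.

The wider range of validity costs nothing asymptotically in the setting of [1].

**Corollary 1.** Suppose assumptions 1) to 4) hold, $\mathbf E\epsilon_1^4<\infty$, $k\le n^C$ and $\sum_l\max_it_{il}^4=O(n^{-c})$. Then

$$
\sup_x|\mathrm{Prob}(T_n\le x)-H(x)|\to0,\qquad \sup_x|H^*(x)-H(x)|=o_p(1).
$$

For the default $J$, these hypotheses follow from ZP1 to ZP7.

If conservative coverage is enough, all logarithmic factors can be removed and the omitted signal may be much larger.

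**Theorem 4.** Suppose assumptions 1) and 2) hold, $\mathcal K_1\to0$, $J\ge2$ and $sJ^3+J\|\mu\|^2=o(n)$. Then for every fixed $\delta>0$, with no restriction on $p_1$,

$$
\liminf_{n\to\infty}\mathrm{Prob}\big(T_n\le(1+\delta)c^*_{1-\alpha}+\delta\big)\ge1-\alpha.
$$

For $J=2$, the condition is $s+\|\mu\|^2=o(n)$. For the default $J$, Theorem 4 applies under ZP1 to ZP6 alone.

## 6 Sharpness

We first show that the critical value of [1] has to be changed to obtain these results.

**Example 1.** Let $n=q^4$, and divide the observations into $p=q^3$ cells of size $q$. Let the columns of $X$ be $\sqrt p$ times the cell indicators, so that $X^TX=nI$. Take $\beta=(1,\dots,1)^T$, $M=I$, $\rho_n=1$ and $b_n=n^{-1/10}$. Let the errors be symmetric with $\mathrm{Prob}(|\epsilon_1|>x)=x^{-6}$ for $x\ge1$.

Then ZP1 to ZP6 hold with five moments and $\alpha_\sigma=1/8$. Also $s=k=n^{3/4}$, $\mu=0$, and $t_{il}=(1+o(1))(2q)^{-1/2}$ on cell $i$. Hence assumptions 1) to 4) hold for the default $J$, and (12) applies.

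By Lévy's inequality, a cell sum of errors exceeds $n^{1/7}$ in absolute value with probability at least

$$
\tfrac12\mathrm{Prob}\Big(\max_{l\le q}|\epsilon_l|>n^{1/7}\Big)\ge cqn^{-6/7}.
$$

There are $n/q$ independent cells, so $T_n\ge cn^{1/7-1/8}$ with probability tending to one. The quantiles of $H$ and of the Gaussian bootstrap are $O_p(\sqrt{\log n})$. The coverage of both Gaussian regions therefore tends to zero.

We next show that no calibration of $T_n$ with a radius of the right order allows $s$ proportional to $n$ for all designs. Consider

$$
X=\sqrt nI_n,\quad \rho_n=0,\quad b_n=1,\quad M=(I_s\ \ 0),\quad
\Theta_n=\{\beta:\beta_j\ge2\text{ for }j\le s,\ \beta_j=0\text{ for }j>s\}. \tag{13}
$$

Under assumption 1), $\|\epsilon\|_\infty<\sqrt n$ with probability tending to one. On that event, $\hat{\mathcal N}=\{1,\dots,s\}$ and $T_n=\max_{l\le s}|\epsilon_l|/\sqrt2$. Moreover $\mathcal K_1=0$ and $\mu=0$.

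Since $T_n$ is bounded when the errors are bounded, a useful radius should then be bounded in probability. Call a sequence of possibly randomized statistics $\hat c_n$ *tight* if $\hat c_n=O_p(1)$, uniformly over $\Theta_n$, for each bounded error law satisfying assumption 1).

**Theorem 5.** In model (13), let $s=\lfloor\kappa n\rfloor$ with $0<\kappa<1$. For every tight sequence $\hat c_n$ there is a symmetric error law, independent of $n$ and with all moments finite, such that

$$
\liminf_{n\to\infty}\inf_{\beta\in\Theta_n}\mathrm{Prob}(T_n\le\hat c_n)\le1-\kappa/e.
$$

Thus no tight radius is valid when $\alpha<\kappa/e$. In the same model, (6) gives $\hat\epsilon_l=\epsilon_l\mathbf 1_{l>s}$ when selection is correct. The radius in Theorem 4, with $J=2$, is therefore tight, and it is valid at every level when $s=o(n)$.

## 7 Conclusion

For the debiased and thresholded ridge estimator, simultaneous inference remains possible well after the Gaussian approximation fails. With finite variance and an arbitrary design, permuted cross-fitted residuals give asymptotically exact coverage for $s=o(n/\log^3(2k))$ and conservative coverage for $s=o(n)$. The latter range is best possible in the sense of Theorem 5. Like [1], we assume i.i.d. errors, consistent selection and negligible bias. We do not know the best power of the logarithm in Theorem 3.

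## Appendix A. Proofs of the lemmas

**Proof of Lemma 2.** Put

$$
b_{il}=u_{il}\epsilon_l\mathbf 1_{|u_{il}\epsilon_l|\le\sigma},\qquad N_i=\sum_l\min(u_{il}^2\epsilon_l^2/\sigma^2,1).
$$

The summands of $N_i$ are independent, lie in $[0,1]$ and have total mean at most one. Hence $\mathbf Ee^{N_i}\le e^2$. Since the errors are centered, $\sum_l|\mathbf Eb_{il}|\le\sigma$, and also $\sum_l\mathbf Eb_{il}^2\le\sigma^2$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbf E\exp(\pm\sum_lb_{il}/\sigma)\le e^2$. Therefore

$$
\mathbf E\max_iN_i+\mathbf E\max_i\Big|\sum_lb_{il}\Big|\le CL.
$$

Let $i^*$ be the first index attaining $f(\epsilon)$, and put $u=u_{i^*}$. At most $N_{i^*}$ coordinates satisfy $|u_l\epsilon_l|>\sigma$. The set $D$ contains one of them with probability at most $C\eta L$. Apply (4), given $\epsilon$, to $(b_{i^*l})_l$, whose squared norm is at most $\sigma^2N_{i^*}$. It follows that $\mathrm{Prob}(|u^T\epsilon_D|>x)$ is bounded by the right side of (5). Since $f(\epsilon-\epsilon_D)\ge f(\epsilon)-u^T\epsilon_D$, this controls the lower deviation.

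For the upper deviation, let $\epsilon'$ be an independent copy of $\epsilon$ and put $\epsilon^\dagger=\epsilon-\epsilon_D+\epsilon'_D$. Then

$$
f(\epsilon)-f(\epsilon^\dagger)\le u^T\epsilon_D-u^T\epsilon_D',\qquad \mathbf E(u^T\epsilon'_D)^2\le\sigma^2\eta.
$$

The pair $(\epsilon,\epsilon^\dagger)$ is exchangeable. Hence $\mathrm{Prob}(f(\epsilon^\dagger)-f(\epsilon)>x)$ is also bounded by the right side of (5).

For every fixed vector $w$, symmetrization, Jensen's inequality and Khintchine's inequality give $\mathbf E|w^T\epsilon'|\ge\|w\|\mathbf E|\epsilon_1|/(2\sqrt3)$. The variable $w^T\epsilon'$ is centered, so its positive part has half this mean. The Cauchy–Schwarz inequality yields

$$
\mathrm{Prob}(w^T\epsilon'\ge0)\ge p_0:=\frac{(\mathbf E|\epsilon_1|)^2}{48\sigma^2}.
$$

Take $w$ to be the restriction to $D$ of a maximizing slope of $f$ at $\epsilon-\epsilon_D$. Given $(\epsilon,D)$, we then have $f(\epsilon^\dagger)\ge f(\epsilon-\epsilon_D)$ with probability at least $p_0$. Thus

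$$
p_0\,\mathrm{Prob}\big(f(\epsilon-\epsilon_D)>f(\epsilon)+x\big)\le\mathrm{Prob}\big(f(\epsilon^\dagger)>f(\epsilon)+x\big),
$$

which completes the proof. ∎

**Proof of Lemma 3.** Put $Z=v^T\epsilon$. Let $\mathcal F_n$ be the class of convex 1-Lipschitz functions $f$ on $\mathbb R^n$ such that $f(x)=f(\Pi x)$ for some orthogonal projection $\Pi$ of rank at most $d$ with $\Pi v=0$.

*Step 1: functions in $\mathcal F_n$ are insensitive to a small tilt of $F$.* Let $\psi$ be bounded and compactly supported, with $\mathbf E\psi(\epsilon_1)=0$ and $\mathbf E\psi^2(\epsilon_1)>0$. For large $n$, construct $\epsilon'$ independently across coordinates as follows. Keep $\epsilon_l$ with probability $1-\psi_-(\epsilon_l)/\sqrt n$. Otherwise replace it by a draw from the law proportional to $\psi_+\,dF$. Then $\epsilon'_l$ has law $(1+\psi/\sqrt n)\,dF$ and $|\epsilon'_l-\epsilon_l|\le C$. Given either member of the pair, the probability that they differ is at most $C/\sqrt n$.

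Let $f\in\mathcal F_n$, and let $u$ be its subgradient of least norm at $\epsilon$. Then $\|u\|\le1$ and $\Pi u=u$. The vector $m=\mathbf E(\epsilon'-\epsilon\mid\epsilon)$ has i.i.d. coordinates bounded by $C/\sqrt n$. In particular $\Pi\mathbf Em=0$. By convexity,

$$
f(\epsilon')-f(\epsilon)\ge u^T(\epsilon'-\epsilon-m)-\|\Pi(m-\mathbf Em)\|.
$$

The two terms on the right have second moments at most $C/\sqrt n$ and $Cd/n$. Exchanging the roles of $\epsilon$ and $\epsilon'$ gives the opposite bound. Hence

$$
\sup_{f\in\mathcal F_n}\mathbf E|f(\epsilon')-f(\epsilon)|\le C\big(n^{-1/4}+\sqrt{d/n}\big)=o(\delta_n). \tag{14}
$$

*Step 2: asymptotic independence of $Z$.* Let $W_n:\mathbb R^n\to[0,1]$ be any sequence satisfying

$$
|W_n(x)-W_n(x')|\le\delta_n^{-1}\sum_{b=0}^B|f_b(x)-f_b(x')|\quad\text{for some }f_0,\dots,f_B\in\mathcal F_n. \tag{15}
$$

We claim that for every fixed interval $I$,

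$$
\mathbf E[W_n(\epsilon)\mathbf 1_{Z\in I}]-\mathbf EW_n(\epsilon)\,\mathrm{Prob}(\sigma\xi\in I)\to0. \tag{16}
$$

Let $\ell_n=\prod_l(1+\psi(\epsilon_l)/\sqrt n)$ and $S_n=n^{-1/2}\sum_l\psi(\epsilon_l)$. By (14), $\mathbf E[W_n(\epsilon)(\ell_n-1)]\to0$. The sequence $\ell_n$ is bounded in $L^2$, and $\log\ell_n=S_n-\frac12\mathbf E\psi^2(\epsilon_1)+o_p(1)$.

Let $(W,S)$ be a subsequential limit in law of $(W_n(\epsilon),S_n)$. Applying the preceding facts to $t\psi$ gives $\mathbf E[We^{tS}]=\mathbf EW\,\mathbf Ee^{tS}$ for every real $t$. By uniqueness of Laplace transforms, $\mathbf E(W\mid S)=\mathbf EW$. Thus $\mathrm{Cov}(W_n(\epsilon),g(S_n))\to0$ for every bounded Lipschitz $g$.

We can choose $\psi$ to make $\mathbf E(S_n-Z)^2=\mathbf E(\psi(\epsilon_1)-\epsilon_1)^2$ arbitrarily small. Hence $\mathrm{Cov}(W_n(\epsilon),g(Z))\to0$ as well. Since $Z$ converges in law to $N(0,\sigma^2)$, approximating $\mathbf 1_I$ by Lipschitz functions proves (16). The sequence $W_n$ was arbitrary, so (16) is uniform over functions satisfying (15).

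*Step 3: the rank.* Put $\phi(x)=\min(1,\max(0,x/\delta_n))$ and

$$
\Psi(z)=\phi\big(E^\circ_{(j)}-\nu(\epsilon^c+zv)\big).
$$

The probability in the lemma equals $\mathbf E\Psi(Z)$.

Consider $\nu(\epsilon^c+\sigma\xi_0v)+\delta_nU_0$ together with $T^\circ_b+\delta_nU_b$, $1\le b\le B$. Replacing $\epsilon$ by $\pi_0\epsilon$ shows that these $B+1$ variables are exchangeable. They have no ties almost surely. Hence $\mathbf E\Psi(\sigma\xi_0)=j/(B+1)$.

Split $\mathbb R$ into $K$ intervals of equal $N(0,\sigma^2)$ probability. For each bounded interval $I$ of the split, let $\Psi_I^+$ and $\Psi_I^-$ be the supremum and infimum of $\Psi$ on $I$. Given $(\pi_b,\xi_b,U_b)_{1\le b\le B}$, both satisfy (15) as functions of $\epsilon$. Indeed, the functions

$$
x\mapsto\nu(\pi_bx^c+\sigma\xi_bv),\qquad x\mapsto\inf_{z\in I}\nu(x^c+zv),\qquad x\mapsto\sup_{z\in I}\nu(x^c+zv)
$$

all belong to $\mathcal F_n$. By (16), both $\mathbf E[\Psi(Z)\mathbf 1_{Z\in I}]$ and $\mathbf E[\Psi(\sigma\xi_0)\mathbf 1_{\sigma\xi_0\in I}]$ lie between $\mathbf E\Psi_I^-/K-o(1)$ and $\mathbf E\Psi_I^+/K+o(1)$.

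Convexity of $\nu$ makes $\Psi$ unimodal, so $\sum_I(\Psi_I^+-\Psi_I^-)\le2$. Allowing for the two unbounded intervals, we get

$$
\limsup_{n\to\infty}|\mathbf E\Psi(Z)-\mathbf E\Psi(\sigma\xi_0)|\le4/K.
$$

Let $K\to\infty$. ∎

## Appendix B. Proofs of the theorems

Whenever assumption 2) holds, we compute the residuals and replicates from $\mathcal N$ instead of $\hat{\mathcal N}$. The two versions agree with probability tending to one. We never condition on this event.

**Proof of Theorem 1.** Fix $g$, draw $l$ uniformly from the complement of $G_g$, and put $S=G_g\cup\{l\}$. Then $S$ is a uniform set of size $n_g+1\ge n/J$, and $l$ is uniform on $S$ given $S$.

Consider least squares on the rows in $S$. Row $l$ of its hat matrix is the least norm solution $c'$ of $\sum_{j\in S}c'_jx_{j,\mathcal N}=x_{l,\mathcal N}$. If $V_{lg}=\infty$, then $c'_l=1$. Otherwise, minimizing $c_l'^2+(1-c'_l)^2V_{lg}$ gives

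$$
c'_l=\frac{V_{lg}}{1+V_{lg}},\qquad c'_{G_g}=\frac{c_{lg}}{1+V_{lg}}. \tag{17}
$$

The hat matrix has trace at most $s$, so $\mathbf Ec'_l\le sJ/n=h^2$. Markov's inequality gives $\mathrm{Prob}(V_{lg}>h)\le h(1+h)\le2h$. There are $n(J-1)$ pairs $(l,g)$ with $l\notin G_g$. Each $l\in R$ belongs to more than $(J-1)/2$ pairs with $V_{lg}>h$. Hence $\mathbf E|R|\le4hn$.

For $g\in\mathcal G_l$, put $\omega_{lg}=\mu_l-c_{lg}^T\mu$ and $\zeta_{lg}=c_{lg}^T\epsilon$. We have $\Delta_l=0$ for $l\in R$, and

$$
\Delta_l=\operatorname{median}\{\omega_{lg}-\zeta_{lg}:g\in\mathcal G_l\}\quad\text{for }l\notin R. \tag{18}
$$

By (17), $\omega_{lg}$ is $1+V_{lg}$ times the residual at $l$ when $\mu$ is fitted on $S$. These residuals have sum of squares at most $\|\mu_S\|^2$. For the random $l$ above, it follows that

$$
\mathbf E[\omega_{lg}^2\mathbf 1_{V_{lg}\le h}]\le\frac{4\mathbf E\|\mu_S\|^2}{n_g+1}=\frac{4\|\mu\|^2}n.
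$$

For $l\notin R$, let $q_l=|\mathcal G_l|\ge(J-1)/2$ and $\bar\omega_l=(q_l^{-1}\sum_{g\in\mathcal G_l}\omega_{lg}^2)^{1/2}$. Summing over pairs gives

$$
\mathbf E\sum_{l\notin R}\bar\omega_l^2\le8\|\mu\|^2. \tag{19}
$$

Now condition on the groups, and put $Y_l=(|\Delta_l|-2\bar\omega_l)_+$ for $l\notin R$. At most $q_l/4$ of the $|\omega_{lg}|$ exceed $2\bar\omega_l$. By (18), $Y_l>x\ge0$ therefore forces at least $q_l/4$ of the $|\zeta_{lg}|$ to exceed $x$. Hence $Y_l^2\le4q_l^{-1}\sum_g\zeta_{lg}^2$ and $\mathbf EY_l^2\le4\sigma^2h$. With (19), this proves part 1.

The $\zeta_{lg}$, $g\in\mathcal G_l$, are independent and centered, with variances at most $\sigma^2h$. For $x\ge x_0:=4e\sigma\sqrt h$, a union bound over subsets of $\mathcal G_l$ gives

$$
\mathrm{Prob}(Y_l>x)\le2^{q_l}(\sigma^2h/x^2)^{q_l/4}=\big(x_0/(ex)\big)^{q_l/2}.
$$

In part 2 we have $q_l\ge6+2\log d$. Thus

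$$
\mathbf E(Y_l-x_0)_+^2\le e^{-q_l/2}\int_{x_0}^\infty2x(x_0/x)^3\,dx\le x_0^2/d.
$$

Finally $|\Delta_l|\le x_0+(Y_l-x_0)_+ +2\bar\omega_l$. Split $\Delta_l$ into three pieces bounded by these three terms and use (19). ∎

**Proof of Theorem 2.** On $\hat{\mathcal N}=\mathcal N$ we have $\hat\gamma_i=w_i^Ty$. Hence $|T_n-\nu(\epsilon)|\le\mathcal K_1$.

Next put $f(x)=\nu(x^c+\sigma\xi v)$ and $\epsilon'=\pi\epsilon$. Given $\xi$, the function $f$ has the form required in Lemma 2, with slopes $\pm t_i^c$. The vector $\epsilon'$ has the law of $\epsilon$ and is independent of $\pi$, $\xi$ and the groups. If $D$ is the image of $R$ under the permutation, then

$$
\pi\hat\epsilon=\epsilon'-\epsilon'_D+\pi\Delta. \tag{20}
$$

Since $hL\le e_n^2\to0$, Lemma 2 with $\eta=4h$ gives $f(\epsilon'-\epsilon'_D)=f(\epsilon')+O_p(\sqrt{hL})$.

The permutation is independent of the three pieces of $\Delta$ in Theorem 1. Apply the first bound in (3) to $\Delta^{(1)}$, the third to $\Delta^{(2)}$, and the last two to $\Delta^{(3)}$. This gives

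$$
\mathbf E\nu(\pi\Delta^c)\le C\big(\sqrt{hL}+\sqrt h+\mathcal K_2\big)\le Ce_n,
$$

and (8) follows.

Theorem 1 and $\|\mu\|/\sqrt n\le\mathcal K_2$ give

$$
\mathbf E\|\hat\epsilon-\epsilon\|^2/n\le C(h+\|\mu\|^2/n)\to0. \tag{21}
$$

By the law of large numbers, $\hat\sigma\to_p\sigma$. The total variation distance between $N(0,\hat\sigma^2)$ and $N(0,\sigma^2)$ is therefore $o_p(1)$. So replacing $\hat\sigma$ by $\sigma$ in (7) changes the conditional law of any fixed number of replicates by $o_p(1)$ in total variation. Now (9) follows from (8) and Markov's inequality. ∎

**Proof of Theorem 3.** *Part 1.* Fix $1\le j\le B$. Let $E^*_{(j)}$ be the $j$th smallest replicate, with $\delta=\delta_n$. We claim that

$$
\mathrm{Prob}(T_n+\delta_nU_0\le E^*_{(j)})\to j/(B+1). \tag{22}
$$

By the total variation argument above, we may replace $\hat\sigma$ by $\sigma$. Then (8) gives

$$
E^*_{(j)}-T_n=E^\circ_{(j)}-\nu(\epsilon)+o_p(\delta_n).
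$$

The independent variable $\delta_nU_0$ has density at most $1/\delta_n$, so the remainder changes the probability by $o(1)$. Also $e_n\ge(s/n)^{1/4}\ge\max(n^{-1/4},\sqrt{d/n})$ for large $n$. Lemma 3 now proves (22).

For small $\eta>0$ and large $B$, put $j_-=\lfloor(1-\alpha-\eta)B\rfloor$ and $j_+=\lceil(1-\alpha+\eta)B\rceil$. The replicates are i.i.d. under $\mathrm{Prob}^*$. Chebyshev's inequality for binomial variables gives

$$
\mathrm{Prob}^*\big(E^*_{(j_-)}\le c^*_{1-\alpha}(\delta_n)\le E^*_{(j_+)}\big)\ge1-\frac1{2B\eta^2}. \tag{23}
$$

Combine (22) and (23), and let $n\to\infty$, $B\to\infty$ and $\eta\to0$ in that order. This proves (10). Since $c^*_{1-\alpha}\le c^*_{1-\alpha}(\delta_n)\le c^*_{1-\alpha}+\delta_n$, (11) follows.

*Part 2.* Choose $\delta_n$ with $e_n=o(\delta_n)$ and $\delta_n\sqrt L\to0$. It suffices to prove

$$
\mathrm{Prob}\big(|T_1^\circ-\nu(\epsilon)|\le2\delta_n\big)\to0. \tag{24}
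$$

Indeed, after replacing $\hat\sigma$ by $\sigma$, (8) and (24) give $|T_n-T_b^*|>\delta_n$ for all $b\le B$ with probability tending to one. On that event the smoothing does not change the rank of $T_n$. Thus (22) holds without smoothing, and (23) with $\delta=0$ gives (12).

To prove (24), we first pair the coordinates. Put $q=\lfloor n/2\rfloor$. Let $t_i',t_i''\in\mathbb R^q$ be the first and second blocks of $q$ coordinates of $t_i$, with means $\bar t_i'$ and $\bar t_i''$. For a $q\times q$ permutation matrix $\pi'$,

$$
\|t_i'-\pi't_i''\|^2=\|t_i'\|^2+\|t_i''\|^2-2q\bar t_i'\bar t_i''-2t_i'^T\pi'(t_i'')^c,
$$

where centering is in $\mathbb R^q$. By (2), some $\pi'$ makes the last term $O(a\sqrt L)=o(1)$ for all $i$ at once. Uniformly in $i$, we also have $\|t_i'\|^2+\|t_i''\|^2\ge\|t_i\|^2-a^2$ and

$$
2q\bar t_i'\bar t_i''\le\frac1{2q}\Big(\sum_{l\le2q}t_{il}\Big)^2=(v^Tt_i)^2+o(1).
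$$

Hence there are nonrandom disjoint pairs $(l,l')$, $l\le q$, such that for large $n$

$$
\sum_{l\le q}(t_{il}-t_{il'})^2+(v^Tt_i)^2\ge c\quad\text{for all }i\in\mathcal M. \tag{25}
$$

Put $\epsilon'=\pi_1\epsilon$ and $\zeta_l=\frac12|\epsilon'_l-\epsilon'_{l'}|\mathbf 1_{|\epsilon'_l-\epsilon'_{l'}|\le K}$, with $K$ fixed so that $\mathbf E\zeta_l^2>0$. Let $\mathcal A$ be generated by the unordered pairs $\{\epsilon'_l,\epsilon'_{l'}\}$, the order within pairs whose difference exceeds $K$, and any unpaired coordinate. Given $\mathcal A$, the variable $T_1^\circ$ is distributed as

$$
\max_{i\in\mathcal M}\Big|c_i+\sum_{l\le q}\Big((t_{il}-t_{il'})\zeta_l\chi_l+\frac{\sigma v^Tt_i}{\sqrt q}\xi'_l\Big)\Big|.
$$

Here the $c_i$ are $\mathcal A$-measurable, the $\chi_l$ are independent fair signs, and the $\xi'_l$ are independent standard normal variables.

The $\zeta_l$ are i.i.d. and bounded, and $\sum_l(t_{il}-t_{il'})^4\le8a^2$. Hoeffding's inequality gives

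$$
\max_i\Big|\sum_{l\le q}(t_{il}-t_{il'})^2(\zeta_l^2-\mathbf E\zeta_l^2)\Big|=O_p(a\sqrt L).
$$

By (25), all the conditional variances lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$ with probability tending to one. On that event, Lemma 4(i) with $z=Ca$ and Lemma 4(ii) give

$$
\sup_x\mathrm{Prob}(|T_1^\circ-x|\le2\delta_n\mid\mathcal A)\le C\delta_n\sqrt L+C(a^2\log^5(nk))^{1/4}\to0. \tag{26}
$$

The order statistics of $\epsilon$ are $\mathcal A$-measurable. Given these order statistics, $\epsilon$ and $T_1^\circ$ are independent. The probability in (24) is therefore at most the expectation of the left side of (26), which tends to zero. ∎

**Proof of Corollary 1.** Under ZP7, $\sum_l\max_it_{il}^4\le\min(na^4,ka^2)=O(n^{-c})$. With Remark 1, this proves the last assertion.

Condition on $\pi_1,\pi_2$. Consider the $2k$-vector with entries $t_i^T(\pi_b\epsilon^c+\sigma\xi_bv)$, for $i\in\mathcal M$ and $b=1,2$. It equals $\sum_lu_l\epsilon_l$ plus an independent Gaussian vector, where

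$$
\sum_l\|u_l\|_\infty^4\le C\Big(\sum_l\max_it_{il}^4+\frac1n\Big)\le Cz^8,\qquad z=n^{-c'},
$$

for some $0<c'\le1/8$. Both diagonal blocks of its covariance equal $(\sigma^2t_i^Tt_j)_{i,j}$. The cross covariances are $\sigma^2t_i^T\pi_1\pi_2^Tt_j^c$. By (2), their maximum absolute value is $O_p(a\sqrt L)$, which is polynomially small.

Replace $\epsilon_l$ by $\epsilon_l\mathbf 1_{\|u_l\|_\infty|\epsilon_l|\le z}$. This changes the vector with probability $O(z^4)$. It changes each mean by $O(z^5)$ and each covariance by $O(z^6)$. Center the truncated terms, and write the Gaussian vector as a sum of $n$ i.i.d. pieces. Lemma 4(i) then applies with scale $Cz$. Lemma 4(ii) removes the shift in the mean. Lemma 4(iii) removes the change in covariance and the cross covariances. Since $\log k=O(\log n)$, we obtain, uniformly in $x$,

$$
\mathbf E[H^\circ(x)^2]=\mathrm{Prob}(\max(T_1^\circ,T_2^\circ)\le x)=H(x)^2+o(1).
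$$

The same argument with one block gives $\mathbf EH^\circ(x)=H(x)+o(1)$ and $\mathrm{Prob}(\nu(\epsilon)\le x)=H(x)+o(1)$, uniformly in $x$. Hence $\sup_x\mathbf E(H^\circ(x)-H(x))^2\to0$.

The function $H$ is continuous. Evaluating at a finite grid of its quantiles and using monotonicity gives $\sup_x|H^\circ(x)-H(x)|=o_p(1)$. Both conclusions now follow from Theorem 2 and Lemma 4(ii), because $e_n\sqrt L\to0$. ∎

**Proof of Theorem 4.** Relation (21) still holds, so we may again replace $\hat\sigma$ by $\sigma$ in a fixed number of replicates. Use $f$, $\epsilon'$ and $D$ from the proof of Theorem 2. Then $T^\circ=f(\epsilon')$ and $T^*=f(\pi\hat\epsilon)$.

Let $u'=\pm t_i^c$ be a maximizing slope of $f$ at $\epsilon'$, chosen as a function of $(\epsilon',\xi)$. Put $u=\pi^Tu'$ and $b_l=u'_l\epsilon'_l$. By convexity and (20),

$$
T^*\ge T^\circ+u^T\Delta-\sum_{l\in D}b_l. \tag{27}
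$$

Given $\epsilon'$, $\xi$ and the groups, $\pi$ is still uniform. By (18), $\Delta_{G_g}$ depends only on the errors outside $G_g$. Condition further on which indices of $\epsilon'$ are assigned to the positions outside $G_g$. Then $\Delta_{G_g}$ is fixed, and the entries of $u$ inside $G_g$ are in uniform random order.

Let $\bar\Delta_g$ be the mean of $\Delta$ on $G_g$ and put $S_g=\sum_{l\in G_g}u_l$. By (2),

$$
\mathbf E\big|u_{G_g}^T\Delta_{G_g}-S_g\bar\Delta_g\big|\le\frac{\mathbf E[\|u_{G_g}\|\,\|\Delta_{G_g}\|]}{\sqrt{n_g-1}}.
$$

Since $u'$ is centered, (2) also gives $\sum_g\mathbf ES_g^2\le2$. Moreover $\sum_g\bar\Delta_g^2\le\|\Delta\|^2/\min_gn_g$. Summing over $g$, the Cauchy–Schwarz inequality and Theorem 1 give

$$
\mathbf E|u^T\Delta|\le C\big(J\mathbf E\|\Delta\|^2/n\big)^{1/2}\le C\big(Jh+J\|\mu\|^2/n\big)^{1/2}\to0. \tag{28}
$$

For the last term of (27), let $S$ be an independent random set that contains each index independently with probability $1/2$. Put $f_0(x)=\nu(x^c)$. Let $u''$ be a maximizing slope of $f_0$ at $\epsilon'_S$, chosen as a function of $\epsilon'_S$, and put $Y=u''^T(\epsilon'-\epsilon'_S)$. Then $\mathbf EY^2\le\sigma^2$, and convexity gives

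$$
\Big|\sum_{l\in S}b_l\Big|\le f_0(\epsilon'_S)\le f_0(\epsilon')+|Y|\le T^\circ+\sigma|\xi|+|Y|.
$$

Squaring and averaging over $S$ yields

$$
\Big(\sum_lb_l\Big)^2+\sum_lb_l^2\le8(T^\circ+\sigma|\xi|)^2+O_p(1).
$$

The set $D$ is independent of $(\epsilon',\xi)$, so (4) gives $\sum_{l\in D}b_l=O_p(\sqrt h)(1+T^\circ)$. With (27) and (28), this shows that $T^*\ge T^\circ-o_p(1)(1+T^\circ)$.

Fix $1\le j\le B$. With probability tending to one, $T_n\le\nu(\epsilon)+\delta/3$ and $T_b^\circ\le(1+\delta)T_b^*+\delta/3$ for all $b\le B$. Since $d\le s=o(n)$, Lemma 3 applies with the constant width $\delta/3$. Writing $T^*_{(j)}$ for the $j$th smallest of the $T_b^*$, we get

$$
\liminf_{n\to\infty}\mathrm{Prob}\big(T_n\le(1+\delta)T^*_{(j)}+\delta\big)\ge\frac j{B+1}.
$$

Inequality (23) without smoothing finishes the proof. ∎

**Proof of Theorem 5.** Give $\beta$ the prior under which the variables $\sqrt n\beta_l$, $l\le s$, are independent and uniform on $[2\sqrt n,2\sqrt n+n^2]$. Let $y^\dagger$ be obtained from $y$ by subtracting $\epsilon_l$ from each of its first $s$ coordinates. The total variation distance between $(\epsilon,y)$ and $(\epsilon,y^\dagger)$ is at most $s\mathbf E|\epsilon_1|/n^2\to0$.

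Put $c_n^\dagger=\sqrt2\,\hat c_n(y^\dagger)$. This variable involves the errors only through $\epsilon_{s+1},\dots,\epsilon_n$. It is $O_p(1)$ for each bounded error law satisfying assumption 1). It suffices to construct a law $F$ with

$$
\limsup_{n\to\infty}\mathrm{Prob}_F\Big(\max_{l\le s}|\epsilon_l|>c_n^\dagger\Big)\ge\kappa/e. \tag{29}
$$

Let $F_0$ be uniform on $\{-1,1\}$ and $n_0=1$. Given a bounded symmetric law $F_{j-1}$, choose $V_j\ge1$ and then $n_j\ge2^j\max(e^{V_j},n_{j-1})$ such that

$$
\mathrm{Prob}_{F_{j-1}}(c^\dagger_{n_j}\ge V_j)\le1/j.
$$

Set

$$
F_j=(1-1/n_j)F_{j-1}+(1/n_j)\,\mathrm{Unif}\{-V_j,V_j\}.
$$

These laws converge in total variation to a symmetric nondegenerate law $F$. All its moments are finite, because $\sum_jV_j^m/n_j<\infty$ for every $m$. The $n_j$-fold products of $F$ and $F_j$ differ in total variation by at most $n_j\sum_{i>j}1/n_i\to0$.

Take $n=n_j$ and sample from $F_j$. Consider the event that at least one of the first $s$ errors, and none of the others, comes from the newest mixture component. Its probability is

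$$
(1-1/n)^{n-s}\big(1-(1-1/n)^s\big)\to e^{-1}(e^\kappa-1)\ge\kappa/e.
$$

Given this event, $\max_{l\le s}|\epsilon_l|\ge V_j$, and the last $n-s$ errors are i.i.d. with law $F_{j-1}$. Hence $c_n^\dagger<V_j$ with conditional probability at least $1-1/j$. This proves (29). ∎
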